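# Mass and support of the least-squares estimators of a $k$-monotone discrete probability

Claude

*Autonomous unpublished manuscript*

**Abstract** We study where the two least-squares estimators of a $k$-monotone discrete probability put their mass. When the true support is $\{0,\dots,s\}$, the maximum of the estimated support converges in distribution. A parity rule on the knots near $s$ decides whether the limit equals $s$, takes the two values $s$ and $s+1$, or has a tail of exact order $1/t$. The last case occurs for every $k\ge4$, and the plug-in estimator of the variance then has infinite asymptotic risk. For arbitrary samples, we show that the mass of the projection on $k$-monotone sequences never exceeds $2/\sqrt e$. The fraction of the sample that receives probability zero can be positive, but never exceeds $1-\sqrt e/2$. Both constants are the best possible uniformly in $k$.

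## 1 Introduction

The estimation of a discrete probability under a shape constraint was studied by Jankowski and Wellner [9] in the monotone case, and by Durot et al. [6] in the convex case. The convex least-squares estimator stays close to the data. Its mass is one and its support contains all the observations [6]. If the true support is $\{0,\dots,s\}$, then the estimated support eventually ends at $s$ or $s+1$. Balabdaoui, Durot and Koladjo [2] proved this and used it to obtain the limit distribution of the estimator.

Giguelay [7] considered $k$-monotony, using the spline decomposition of Lefèvre and Loisel [10]. She projected the empirical distribution $\tilde p$ on the $k$-monotone probabilities, which gives $\hat p$, and on the $k$-monotone sequences, which gives $\hat p^*$. The mass of $\hat p^*$ is at least one and may be larger when $k\ge3$, as in the continuous case of Balabdaoui and Wellner [4]. Later work deals with the number of classes in a population [8], completely monotone probabilities [3] and tests [1].

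In this article we ask how far from the data these estimators can put mass, and how much mass the projection can create. The two questions are linked. When the best fit on a bounded range has too little mass, the estimator makes up the deficit further away, and a small deficit can produce a very distant knot. When the fit has too much mass, the excess allows the estimator to ignore distant observations.

Our main result (Theorem 3) describes the end of the estimated support for every $k$ and every $k$-monotone probability with finite support. For $k\ge4$ its limit distribution can have infinite mean, although the observations are bounded and the model is well specified. This corrects a statement of [7] and has consequences for the estimation of moments (Theorem 4). We also bound the mass of $\hat p^*$ for all samples (Theorem 1). From this we answer, negatively and with a sharp bound, the question left open in [7, Section 3.2] of whether the estimated support contains the sample (Theorem 2). Statements of [7] are quoted from its arXiv version.

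Section 2 characterizes the projections. Section 3 contains the results for arbitrary samples and Section 4 the asymptotic results. All proofs are in Section 5.

## 2 Characterizing the projections

The integer $k\ge2$ is fixed. Sequences are indexed by $\mathbb N=\{0,1,\dots\}$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb N)$. We write $\Delta f(i)=f(i+1)-f(i)$ and $\nabla f(i)=f(i)-f(i-1)$.

### Definitions

- Let $\mu_f=(-1)^k\Delta^kf$. The sequence $f$ is $k$-monotone if $\mu_f\ge0$. Its knots are the integers $j$ with $\mu_f(j)\ne0$.
- The mass of $f$ is $\sigma(f)=\sum_if(i)$, and $s_f$ is the maximum of its support.
- For $j\ge0$ the splines are
$$\bar Q_j(i)=\binom{j-i+k-1}{k-1}\mathbb I_{\{i\le j\}},\qquad m_j=\sigma(\bar Q_j)=\binom{j+k}{k},\qquad Q_j=\bar Q_j/m_j .$$
We have $\mu_{\bar Q_j}=\delta_j$. The probability $Q_j$ has mean $j/(k+1)$ and largest value $Q_j(0)=k/(j+k)$.
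- The $k$-th primitive of $f$ is $F_f(l)=\langle f,\bar Q_l\rangle$, with $F_f(l)=0$ for $l<0$. It satisfies $\nabla^kF_f=f$ on $\mathbb N$.

If $f$ is supported in $\{0,\dots,s\}$, then for all $l\ge s-k+1$,
$$F_f(l)=\frac{\sigma(f)}{(k-1)!}\,l^{k-1}+\text{a polynomial in $l$ of degree at most }k-2. \tag{1}$$

### Projection with free knots

For a finite set $K\subset\mathbb N$, let
$$\mathcal T_K=\{f\in L^2(\mathbb N):\ \mu_f(j)\ge0\text{ for all }j\notin K\}.$$
Let $f\in\mathcal T_K$ and let $h$ have finite support. Summing $\mu_f$ from infinity $k$ times gives the decomposition of [10]:
$$f=\sum_j\mu_f(j)\bar Q_j,\qquad \sigma(f)=\sum_j\mu_f(j)m_j,\qquad \langle h,f\rangle=\sum_j\mu_f(j)F_h(j). \tag{2}$$
In particular $f$ is nonnegative and nonincreasing beyond $K$.

Let $z$ be a real sequence with finite support, and assume that $K\ne\emptyset$ or $\sigma(z)>0$. We denote by $W^*(z)$ the projection of $z$ on $\mathcal T_K$, and by $W(z)$ its projection on $\{f\in\mathcal T_K:\sigma(f)\le\sigma(z)\}$. Both sets are convex and closed, the second by Fatou's lemma.

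**Property 1** *The two projections have finite support, and $\sigma(W^*(z))\ge\sigma(W(z))=\sigma(z)$. For $g\in\mathcal T_K$ with finite support and a constant $\gamma\ge0$, let $D=F_{g-z+\gamma}$ and consider the condition*
$$D\ge0,\qquad D(l)=0\ \text{ if } l\in K\text{ or $l$ is a knot of }g. \tag{3}$$
*Then $g=W^*(z)$ if and only if (3) holds with $\gamma=0$. Moreover $g=W(z)$ if and only if $\sigma(g)=\sigma(z)$ and (3) holds for some $\gamma\ge0$.*

With $K=\emptyset$ we obtain $\hat p=W(\tilde p)$ and $\hat p^*=W^*(\tilde p)$, and (3) is the characterization in [7]. We denote by $\hat s$, $\hat s^*$ and $\tilde s$ the maxima of the supports of $\hat p$, $\hat p^*$ and $\tilde p$.

## 3 Properties of the estimators for an arbitrary sample

### 3.1 Mass of $\hat p^*$

Let $\rho_k$ be the supremum of $\sigma(\hat p^*)$ over all samples of all sizes. It is shown in [6] that $\rho_2=1$.

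**Theorem 1** *For all $k\ge3$,*
$$1<\frac{2k-2}{k}\Big(1-\frac1{2k-1}\Big)^{k-2}\le\rho_k\le\frac2{\sqrt e}.$$
*In particular $\rho_k$ tends to $2/\sqrt e\simeq1.213$ as $k\to\infty$.*

The lower bound is the mass of the continuous estimator of [4] for a single observation. The new point is that its limit bounds the mass for every sample. We do not determine $\rho_k$ for fixed $k$.

### 3.2 Observations outside the support

**Theorem 2** *For all $k\ge3$, with suprema taken over all samples,*
$$\sup\sum_{i>\hat s}\tilde p(i)=\sup\sum_{i>\hat s^*}\tilde p(i)=1-\frac1{\rho_k}.$$

Thus the inequality $\hat s\ge\tilde s$ of the convex case fails for every $k\ge3$. However, neither estimator can give probability zero to more than a fraction $1-\sqrt e/2\simeq0.176$ of the sample.

For example, take $k=3$, seventeen observations equal to 1 and one equal to 7. The probability
$$g=\tfrac1{252}(3\bar Q_5+\bar Q_6)=\tfrac1{252}(91,66,45,28,15,6,1,0,\dots)$$
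satisfies $252\,F_{g-\tilde p}=(91,101,75,41,14,0,0,\dots)$. Hence $\hat p=\hat p^*=g$ and $\hat s=6<\tilde s$.

## 4 Asymptotic properties when $p$ has a finite support

We now observe $n$ i.i.d. variables from a $k$-monotone probability $p$ with support $\{0,\dots,s\}$, $s\ge1$. From now on $K$ is the set of knots of $p$, so that $\max K=s$.

Let $H$ be the space of sequences of mass zero supported in $\{0,\dots,s\}$. The vector $Z_n=\sqrt n(\tilde p-p)$ converges in distribution to a centered Gaussian vector $Z$ with covariance $\mathrm{diag}(p)-pp^T$, which has a positive density on $H$. For $\alpha\ge1$ let
$$S(z)=\max(s,s_{W(z)}),\qquad M_\alpha(z)=\sum_ii^\alpha W(z)(i).$$

Except for the last assertion of Theorem 4, the results of this section also hold for $\hat p^*$ and $\hat s^*$, with $W^*$ in place of $W$. We then write $S^*$ for $S$.

**Property 2** *With probability one, for $n$ large enough, $\hat p=p+W(Z_n)/\sqrt n$ and $\hat s=S(Z_n)$. The variables $\hat s$ and $\sqrt n\sum_ii^\alpha(\hat p(i)-p(i))$, for finitely many $\alpha$, converge jointly in distribution to $S(Z)$ and $M_\alpha(Z)$.*

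As in [2], the limit is the projection of a Gaussian vector on a cone. Here the cone cannot in general be restricted to a fixed finite range.

### 4.1 Support of $\hat p$

The relevant feature of $p$ is the set
$$A=\{a\in\{1,\dots,k-1\}:\ a\le s\text{ and }s-a\text{ is not a knot of }p\}.$$

**Theorem 3** *Exactly one of the following cases holds.*

1. *$A$ has no odd element. Then with probability one $\hat s=s$ for $n$ large enough.*
2. *$A$ has an odd element, and all its odd elements are smaller than all its even elements. Then with probability one $\hat s\in\{s,s+1\}$ for $n$ large enough, and $S(Z)$ takes both values with positive probability.*
3. *$A$ contains an odd $a$ and an even $b<a$. Then there are constants $c,C>0$ such that for all integers $t\ge1$,*
$$\frac ct\le\mathbb P(S(Z)>s+t)\le\frac Ct .$$
*Moreover $\mathbb E(\hat s)\to\infty$, and $\limsup_n\hat s=\infty$ with probability one.*

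Case 3 is impossible for $k\le3$, and for $k=2$ we recover the support result of [2]. For $k\ge4$, Case 3 holds as soon as $s\ge3$ and neither $s-2$ nor $s-3$ is a knot. This includes all the splines $Q_s$ with $s\ge3$.

The second part of Theorem 6 in [7] states that eventually $\hat s\le s$ for even $k$ and $\hat s\le s+1$ for odd $k$. By Theorem 3 this is true for $k=3$, and for $k=2$ the bound should be $s+1$. It fails for every $k\ge4$, as does the second part of Theorem 2 in [7], from which it is deduced.

### 4.2 Moments of $\hat p$

The distant knots carry little mass, and $\hat p$ is always at least as close to $p$ as $\tilde p$ is in the $L^2$-norm [7]. The moments, however, are sensitive to these knots.

**Theorem 4** *There is a constant $C$, depending on $p$, $k$ and $\alpha$, such that $|M_\alpha(Z)|\le C\|Z\|$ in Cases 1 and 2, and also in Case 3 when $\alpha=1$. In Case 3 with $\alpha>1$, there are $c,C>0$ such that for all $x\ge1$,*
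$$c\,x^{-1/(\alpha-1)}\le\mathbb P(M_\alpha(Z)>x)\le C\,x^{-1/(\alpha-1)}.$$
*Moreover, in Case 3,*
$$\sqrt n\;\mathbb E\,\big|\mathrm{var}(\hat p)-\mathrm{var}(p)\big|\longrightarrow\infty .$$

The root mean squared error of $\mathrm{var}(\tilde p)$ is $O(n^{-1/2})$. In Case 3 the ratio of the root mean squared errors of $\mathrm{var}(\hat p)$ and $\mathrm{var}(\tilde p)$ therefore tends to infinity. This applies to $k=4$ and $p=Q_{10}$, for which the simulations in [7, Section 6.3.3] suggested a limit smaller than one.

## 5 Proofs

The technical Lemmas 1 to 3 are stated and proved in Section 5.3. The letters $c$ and $C$ denote positive constants that depend only on $p$, $k$ and $\alpha$ and may change from line to line.

### 5.1 Properties of the estimators

#### 5.1.1 Proof of Theorem 1: Mass of $\hat p^*$

Here $K=\emptyset$. Let $d=k-1$ and fix an integer $\tau\ge1$. Define
$$\phi(x)=\prod_{r=1}^{d-1}\Big(1-\frac x{\tau+r}\Big)\ \text{ for }0\le x\le\tau,\qquad \nu=\frac{\sum_ii\,\phi(i)Q_\tau(i)}{\langle\phi,Q_\tau\rangle},$$
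with $\phi=0$ beyond $\tau$. For some $\zeta>0$,
$$\bar Q_\tau(i)=\zeta\,\phi(i)(\tau+d-i),\qquad\bar Q_{\tau-1}(i)=\zeta\,\phi(i)(\tau-i). \tag{4}$$

**Two telescoping sums.** Let $P(y)=\binom{y+d}d$, $\varpi(y)=P(y)\nabla P(y)=P(y)^2d/(y+d)$ and $\Omega=\sum_{y=0}^\tau\varpi(y)$. The weights $\varpi(\tau-i)$ are proportional to $\phi(i)Q_\tau(i)$, so $\varpi/\Omega$ has mean $\bar y=\tau-\nu$. Since $P(y-1)=P(y)y/(y+d)$,
$$(y+d+1)P(y)^2-(y+d)P(y-1)^2=\varpi(y)\,\frac{(2d+1)y+d(d+1)}d,$$
$$P(y)^2-P(y-1)^2=\varpi(y)\Big(1+\frac y{y+d}\Big).$$
Put
$$\theta(x)=\frac{\tau-x}{\tau-x+d},\qquad B(x)=\frac{(2d+1)(\tau-x)+d(d+1)}{(d+1)(\tau+d)}.$$
Summing both identities, and using Jensen's inequality in the second, we get
$$(\tau+k)P(\tau)^2=\Omega\,\frac{(2d+1)\bar y+d(d+1)}d,\qquad P(\tau)^2\le\Omega\,(1+\theta(\nu)).$$
As $\langle\phi,Q_\tau\rangle=\Omega/(m_\tau\nabla P(\tau))$, the first relation gives $\langle\phi,Q_\tau\rangle=1/B(\nu)$.

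Eliminating $\Omega$ gives $\bar y+d\le d(\nu+1)(1+\theta(\nu))$, that is, $\nu\ge\theta(\nu)^2/(1-\theta(\nu)^2)$. Since $\theta$ is decreasing, it follows that $\nu\ge x_0$, where $x_0\in(0,\tau)$ is the solution of $x=\theta(x)^2/(1-\theta(x)^2)$.

**A test function.** Write $\theta=\theta(x_0)$, $y_0=\tau-x_0=d\theta/(1-\theta)$ and $\kappa=\sum_{r=1}^{d-1}(y_0+r)^{-1}$. Let
$$h(x)=B(x_0)\,\phi(x)\,\big(1+\kappa(x-x_0)\big).$$
Since $B$ is decreasing and $\nu\ge x_0$, we have $\langle h,Q_\tau\rangle\ge1$. Next,
$$B(x_0)=\Big(1+\frac{d\theta}{d+1}\Big)\Big(1+\frac{x_0}{y_0+d}\Big)^{-1},\qquad\frac{x_0}{y_0}=\frac{\theta}{d(1+\theta)} .$$
With $\kappa\le(d-1)/y_0$ this gives
$$h(0)\ge\frac{(d+\theta)\big(1+d\theta/(d+1)\big)}{d(1+\theta)+\theta^2}\ge1,$$
because the numerator exceeds the denominator by $\theta(1-\theta)/(d+1)$.

Thus $h$ is positive and log-concave on $[0,\tau]$, and the integers where $h\ge1$ form a set $\{0,\dots,i_0\}$. For $j\le\tau$ the ratio $Q_j/Q_\tau$ is nonincreasing on $\{0,\dots,\tau\}$. Therefore
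$$\langle h-1,Q_j\rangle\ge\frac{Q_j(i_0)}{Q_\tau(i_0)}\langle h-1,Q_\tau\rangle\ge0\qquad\text{for all }j\le\tau. \tag{5}$$

As $h'(x_0)=0$, the maximum of $h$ is
$$h(x_0)=\Big(1+\frac{d\theta}{d+1}\Big)\prod_{r=1}^d\Big(1-\frac{x_0}{\tau+r}\Big)\le\Big(1+\frac{d\theta}{d+1}\Big)\exp\Big(-\frac{2d\,x_0}{2\tau+d+1}\Big).$$
Let $v=(1-\theta)/(1+\theta)\in(0,1)$. Then
$$x_0=\frac{(1-v)^2}{4v},\qquad2\tau+d+1=\frac{d+(1+v^2)/2}v\le\frac{d+1}v,\qquad1+\frac{d\theta}{d+1}=\frac2{1+v}\Big(1-\frac{1-v}{2(d+1)}\Big).$$
Using $1-v\ge(1-v)^2$ and $\log(1+v)\ge v-v^2/2$, we obtain
$$\log\frac{h(x_0)}2\le-\log(1+v)-\frac{1-v}{2(d+1)}-\frac{d(1-v)^2}{2(d+1)}\le-\log(1+v)-\frac{(1-v)^2}2\le-\frac12 .$$

**Upper bound.** If $\hat s^*=0$, then (3) gives $\sigma(\hat p^*)=\tilde p(0)\le1$. Otherwise take $\tau=\hat s^*$. By (4), $h=\beta_1\bar Q_\tau-\beta_2\bar Q_{\tau-1}$, and evaluating the affine factor of $h$ at $\tau+d$ shows that $\beta_2>0$. Hence (3) gives $\langle h,\hat p^*-\tilde p\rangle=-\beta_2D(\tau-1)\le0$. By (2) and (5),
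$$\sigma(\hat p^*)\le\langle h,\hat p^*\rangle\le\langle h,\tilde p\rangle\le2/\sqrt e .$$

**Lower bound.** For every $l$, the function $\bar Q_l/\phi$ is convex on $\{0,\dots,\tau\}$. Indeed, with $y=\tau-i$ and $N=\tau-l$, it is a positive multiple of a function $\psi$ that vanishes for $y<N$ and satisfies, for $y\ge N-k+1$,
$$\psi(y)=\frac{\prod_{r=1}^{k-1}(y-N+r)}{\prod_{r=1}^{k-2}(y+r)},\qquad\Delta^2\psi(y)=(k-1)(k-2)N(N-1)\frac{\prod_{r=3}^{k-1}(y-N+r)}{\prod_{r=1}^k(y+r)}\ge0 .$$

Choose $z\ge0$ supported on $\{\lfloor\nu\rfloor,\lceil\nu\rceil\}$ such that $\phi z$ and $\phi Q_\tau$ have the same mass and the same first moment. By Jensen's inequality $F_{Q_\tau-z}\ge0$, and by (4) equality holds at $\tau$. Hence $W^*(z)=Q_\tau$. The probability $z/\sigma(z)$ has rational values, so it is an empirical distribution and $\rho_k\ge1/\sigma(z)$.

As $\tau\to\infty$, Riemann sums give $\langle\phi,Q_\tau\rangle\to k/(2k-2)$ and $\nu/\tau\to1/(2k-1)$. So $1/\sigma(z)$ tends to the stated lower bound. By Bernoulli's inequality this bound is at least $(2k^2-2)/(2k^2-k)>1$. $\square$

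#### 5.1.2 Proof of Theorem 2: Observations outside the support

Again $K=\emptyset$. Let $g$ be either estimator and let $z=\tilde p\,\mathbb I_{\{0,\dots,s_g\}}$. Replacing $\tilde p$ by $z$ leaves $D$ unchanged up to $s_g$ and does not decrease it afterwards. So $g$ satisfies (3) for $z$, and $D(s_g)=0$ shows that $z\neq0$. By Lemma 2,
$$1\le\sigma(g)\le\sigma(W^*(z))\le\rho_k\,\sigma(z).$$
This is the upper bound.

Conversely, let $q$ be an empirical distribution such that $g=W^*(q)$ has mass $\rho>1$. The equalities in (3) form an invertible rational linear system for the nonzero values of $\mu_g$, so $\rho$ is rational. By (1) and Taylor's formula, for $L_0$ large enough,
$$F_{g-q}(l)\ge(\rho-1)\frac{(l-L_0)^{k-1}}{(k-1)!}\qquad\text{for all }l\ge L_0 .$$
If $L>\max(s_g,L_0+k)$, then $F_{g-q}(l)\ge(\rho-1)\bar Q_l(L)$ for all $l$. Hence the probability $g/\rho$ satisfies (3) with $\gamma=0$ for the empirical distribution $\tilde p=(q+(\rho-1)\delta_L)/\rho$. Both estimators equal $g/\rho$, and they leave out the fraction $1-1/\rho$ of the sample. We conclude by letting $\rho$ approach $\rho_k$. $\square$

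#### 5.1.3 Proof of Theorem 3: Support of $\hat p$

Let $z\in H$ and let $g$ be $W(z)$ or $W^*(z)$, with $\gamma$ and $D$ as in (3). We write $S=\max(s,s_g)$. If $S>s$, then $S$ is a knot of $g$ and $D(S)=0$.

Let $\omega(u)=u(u+1)\cdots(u+k-1)$. Consider a function $x\ge0$ that vanishes on $K$ and on the negative integers. By Lagrange's formula, the polynomial of degree less than $k$ that equals $x(s+u)$ at $u=-k+1,\dots,0$ is
$$R_x(u)=\omega(u)\sum_{a\in A}\frac{(-1)^a\lambda_a}{u+a},\qquad\lambda_a=\frac{x(s-a)}{a!\,(k-1-a)!}\ge0 .$$
Splitting $g-z+\gamma$ at $s$ and using (1), we get for $u\ge1$
$$D(s+u)=R_D(u)+\sum_{v=1}^u\big(g(s+v)+\gamma\big)\bar Q_u(v). \tag{6}$$

**Case 1.** Here $R_D(u)\ge0$ for $u\ge1$. If $S>s$, then (6) gives $D(S)\ge g(S)>0$, which is impossible. So $S=s$, and Property 2 concludes.

**Case 2: the bound on $S$.** Let $a_0$ be the largest odd element of $A$, and multiply (6) by $(u+a_0)/\omega(u)$. For every $a\in A$, the function $(-1)^a(u+a_0)/(u+a)$ is nondecreasing on $u\ge1$. So is
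$$\frac{u+a_0}{\omega(u)}\bar Q_u(v)=\frac{\mathbb I_{\{u\ge v\}}}{(k-1)!}\,\frac{u+a_0}{u+k-1}\prod_{r=0}^{k-2}\Big(1-\frac{v-1}{u+r}\Big),$$
which increases strictly between $u=v-1$ and $u=v$ when $v\ge2$. If $S\ge s+2$, then $D(S)=0$ would imply $D(S-1)<0$. Therefore $S\le s+1$.

**Fits with a deficit of mass.** Let $x$ be as above. Let $f\in\mathcal T_K$ be supported in $\{0,\dots,s\}$, with $x=0$ at its knots. Put
$$z=f-\mathbb I_{\{0,\dots,s\}}\nabla^kx, \tag{7}$$
and choose $\mu_f(s)$, whose sign is free, so that $z\in H$. Then $F_{f-z}=x$ on $\{0,\dots,s\}$. By (1),
$$F_{f-z}(s+u)=R_x(u)\ \text{ for }u\ge1,\qquad\sigma(f)=(k-1)!\sum_{a\in A}(-1)^a\lambda_a .$$

Assume that $\sigma(f)<0$ and that $R_x(u)\ge0$ for $1\le u\le t$, where $t\ge0$. Then $f$ is admissible for both projections, so $\langle g-z,f-g\rangle\ge0$. Using (2),
$$\|f-g\|^2\le\langle f-z,f-g\rangle\le-\sum_{u>t}\mu_g(s+u)R_x(u). \tag{8}$$
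Since $\sigma(g)\ge0>\sigma(f)$, the left side is positive. Hence $S>s+t$.

**Case 2: both values occur.** The set $\{S>s\}=\{g(s+1)>0\}$ is open in $H$. It is not empty: take $x=\delta_{s-a_0}$, $f$ a multiple of $\bar Q_s$, and $t=0$ above. The set of $z\in H$ with $\mu_z(j)>0$ for all $j<s$ is also open and nonempty. On this set $g=z$ and $S=s$.

**Case 3: lower bound.** In (7), take $x$ supported on $\{s-a,s-b\}$ and $f$ with no knot at these two points. The linear map $(f,x)\mapsto z$ is injective, since $z=0$ implies $\|f\|^2=\sum_j\mu_f(j)x(j)=0$. By a dimension count, the numbers
$$\lambda_b,\qquad\varepsilon=\lambda_a-\lambda_b,\qquad\mu_f(j)\quad(j<s,\ j\ne s-a,\,s-b)$$
are linear coordinates on $H$.

Let $E_t$ be the set where $\frac1{2(t+k)}\le\varepsilon\le\frac1{t+k}$ and the other coordinates lie in $[1,2]$. These sets are uniformly bounded, so $\mathbb P(Z\in E_t)\ge c/t$. On $E_t$,
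$$\sigma(f)=-(k-1)!\,\varepsilon,\qquad R_x(u)=\omega(u)\,\frac{(a-b)\lambda_b-\varepsilon(u+b)}{(u+a)(u+b)} . \tag{9}$$
Thus $R_x(u)\ge0$ for $1\le u\le t$, and $S>s+t$ on $E_t$.

It follows that $\mathbb E(S(Z))=\infty$, so $\mathbb E(\hat s)\to\infty$ by Fatou's lemma. The event that $\hat s>s+t$ infinitely often has probability at least $c/t$. By the Hewitt–Savage zero-one law it has probability one.

**Case 3: upper bound.** By Lemma 2 we have $S(z)\le kS^*(z)$. It is therefore enough to show that
$$\mathbb P(S^*(Z)=s+\tau)\le C\tau^{-2}\qquad\text{for }\tau>4k+1. \tag{10}$$
Since $\pm p\in\mathcal T_K$, we have $W^*(z+\xi p)=W^*(z)+\xi p$ for all real $\xi$. Taking $\xi$ standard normal and independent of $Z$, we may replace $Z$ by a centered Gaussian vector $Z'$ with covariance $\mathrm{diag}(p)$.

Let $J(z)$ be the union of $K$ and of the knots of $g=W^*(z)$. Fix a possible value $J$ of this set with maximum $s+\tau$. Let $s+j_1<\dots<s+j_r$ be its elements strictly between $s$ and $s+\tau-1$, and put
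$$\Pi=\prod_{b\le r}j_b,\qquad U=\prod_{b\le r}(\tau-j_b),\qquad V=\prod_{a<b\le r}(j_b-j_a)\le\prod_{b\le r}j_b^{\,b-1}.$$
The set $\{J(z)=J\}$ is invariant under dilations, and the direction of $Z'$ is independent of $\sum_iZ'(i)^2/p(i)$. Hence
$$\mathbb P(J(Z')=J)\le C\,\mathbb P(J(Z')=J,\ \|Z'\|\le1).$$

Let $I=J\cup\{s+\tau-1\}$ and $Lz=(F_z(l))_{l\in I}$. When $J(z)=J$,
$$F_z(l)=\sum_{j\in J}\langle\bar Q_l,\bar Q_j\rangle\,\mu_g(j)-D(l),\qquad l\in I .$$
So $Lz$ is a linear function of $(\mu_g(j))_{j\in J}$, together with $D(s+\tau-1)$ if $I\ne J$. This map has determinant $\pm\det G$, where $G$ is the Gram matrix of $(\bar Q_j)_{j\in J}$.

When $\|z\|\le1$, these variables lie in a box $\mathcal B$, given by Lemma 3 and by $|\mu_g(j)|\le2^k$ for $j\le s$. If $\Sigma$ is the covariance matrix of $LZ'$, bounding its Gaussian density gives
$$\mathbb P(J(Z')=J)\le C\,\frac{\det G\cdot\mathrm{vol}(\mathcal B)}{\sqrt{\det\Sigma}} . \tag{11}$$
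We estimate the three factors. Let $\chi=\tau^{2k-3}$ if $I=J$, and $\chi=1$ otherwise.

*The Gram determinant.* If $I=J$, replace $\bar Q_{s+\tau-1}$ by $\bar Q_{s+\tau}-\bar Q_{s+\tau-1}$, whose squared norm is at most $C\chi$. Then replace $\bar Q_{s+j_1},\dots,\bar Q_{s+j_r},\bar Q_{s+\tau}$ by their successive divided differences with respect to the index. This divides $\det G$ by $(UV)^2$.

By Lemma 1, the divided difference of order $b-1$ with largest node $s+j$ is bounded by $Cj^{k-b}$ and is supported in $\{0,\dots,s+j\}$. Hadamard's inequality gives
$$\det G\le C\chi\,U^2V^2\,\tau^{2k-2r-1}\prod_{b\le r}j_b^{\,2k-2b+1}. \tag{12}$$

*The box.* By Lemma 3, the side of $\mathcal B$ attached to $s+\tau$ is at most $C\tau^{-k-1}/\Pi$. The side attached to $s+\tau-1$, multiplied by $\chi$, is at most $C\tau^{k-4}/\Pi$ in both cases. Including the other sides,
$$\chi\,\mathrm{vol}(\mathcal B)\le C\,\tau^{-5}\,\Pi^{-2}\prod_{b\le r}j_b^{\,2b-k-2r-2}. \tag{13}$$

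*The covariance.* By the Cauchy–Binet formula, $\sqrt{\det\Sigma}\ge c\,|\det(Lz_1,\dots,Lz_{|I|})|$ for any vectors $z_i\in\mathbb R^{s+1}$ of norm at most $C$. We specify these vectors through the values of $F_z$ on $\{0,\dots,s\}$, which may be chosen freely.

First, for each $j\in J$ with $j\le s$, take $F_z=\delta_j$ on $\{0,\dots,s\}$. Next, let $X_0$ be the set of $u\in\{-k+1,\dots,0\}$ such that $s+u$ is negative or belongs to $J$. Lemma 3 gives $|X_0|+r+2\le k$. For $\beta=1,\dots,r+2$, take
$$F_z(s+u)=u^{k-|X_0|-\beta}\prod_{x\in X_0}(u-x)\qquad\text{for }-k+1\le u\le0,$$
and $F_z=0$ at smaller indices. By (1) this formula remains true for $u>0$.

The resulting matrix is block triangular. One diagonal block is the identity. The other is a Vandermonde matrix at $u=j_1,\dots,j_r,\tau-1,\tau$, with the row of $u$ multiplied by a factor at least $u^{k-r-2}$. Therefore
$$\sqrt{\det\Sigma}\ge c\,U^2V\,(\tau^2\Pi)^{k-r-2}>0. \tag{14}$$

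Inserting (12), (13) and (14) in (11), we find
$$\mathbb P(J(Z')=J)\le C\tau^{-2}\prod_{b\le r}j_b^{\,b-r-2}\le C\tau^{-2}\prod_{b\le r}j_b^{-2}.$$
Summing over $r\le k-3$, over $j_1,\dots,j_r$ and over $J\cap\{0,\dots,s\}$ gives (10). $\square$

#### 5.1.4 Proof of Theorem 4: Moments of $\hat p$

We keep the notation $g$ and $S$, and put $\pi(j)=\mu_g(j)m_j$, so that $g=\sum_j\pi(j)Q_j$. For $j\le s$ we have $|\pi(j)|\le C\|z\|$. If $S>s+4k+1$, Lemma 3 shows that $g$ has at most $k$ knots $j>s$, each with $\pi(j)\le C\|z\|/j$. For smaller $S$ we use $\|g\|\le\|z\|$. In all cases
$$|M_\alpha(z)|\le C\|z\|\,S^{\alpha-1}.$$
This proves the first assertion.

The variable $S(Z)$ depends only on the direction of $Z$. It is therefore independent of $T=(\sum_iZ(i)^2/p(i))^{1/2}\ge\|Z\|$. Conditioning on $T$ and applying Theorem 3 gives the upper bound on the tail.

For the lower bound, let $z\in E_t$ and $\eta=\sum_{j>s+t}\pi(j)$. Since $m_{s+u}\ge\omega(u)/k!$, (9) gives $R_x(u)\ge-k!\,\varepsilon\,m_{s+u}/t$ for $u>t$. Then (8) gives $\|f-g\|^2\le k!\,\varepsilon\eta/t$. Hence
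$$\varepsilon\le\sigma(g)-\sigma(f)\le\sqrt{s+t+1}\,\|f-g\|+\eta\le C\sqrt{\varepsilon\eta}+\eta ,$$
so that $\eta\ge c\varepsilon\ge c/t$.

By Jensen's inequality, $\sum_ii^\alpha Q_j(i)\ge(j/(k+1))^\alpha$. Thus $M_\alpha\ge ct^{\alpha-1}-C$ on $E_t$, a set of probability at least $c/t$. It remains to take $t$ equal to a large enough multiple of $\lceil x^{1/(\alpha-1)}\rceil$.

Finally, $\sqrt n(\mathrm{var}(\hat p)-\mathrm{var}(p))$ converges in distribution to $M_2(Z)-2M_1(Z)\sum_iip(i)$. In Case 3, $M_1(Z)$ is integrable and $M_2(Z)$ is not. Fatou's lemma concludes. $\square$

### 5.2 Proof of the properties

#### 5.2.1 Proof of Property 1

Let $g$ be one of the two projections. Suppose first that $g=W^*(z)$, or that $g=W(z)$ and $\sigma(g)<\sigma(z)$. Then $g+\epsilon Q_l$ is admissible for small $\epsilon>0$. It is also admissible for small $\epsilon<0$ if $l\in K$ or $l$ is a knot. Differentiating in $\epsilon$ gives (3) with $\gamma=0$.

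Suppose now that $g=W(z)$ and $\sigma(g)=\sigma(z)$. Choose $l_0$ in $K$ or among the knots of $g$, and put $\gamma=-\langle g-z,Q_{l_0}\rangle$. The perturbation $g-\epsilon Q_{l_0}$ shows that $\gamma\ge0$. The perturbations $g+\epsilon(Q_l-Q_{l_0})$ give (3).

If the support of $g$ were infinite, $D$ would have infinitely many zeros, while $\nabla^kD=g+\gamma>0$ far enough. A divided difference at $k+1$ distant zeros would contradict Lemma 1. So the support is finite. When $\gamma=0$, (1) and $D\ge0$ give $\sigma(g)\ge\sigma(z)$, which proves the statement on the masses.

Conversely, (2) and (3) give $\langle g-z,f\rangle\ge-\gamma\sigma(f)$ for all $f\in\mathcal T_K$ (with $0\cdot\infty=0$), and equality holds for $f=g$. Hence $\langle g-z,f-g\rangle\ge0$ for all admissible $f$, and $g$ is the projection. $\square$

#### 5.2.2 Proof of Property 2

Let $f=p+W(Z_n)/\sqrt n$. We have $\|f-p\|\le\|\tilde p-p\|$, which tends to zero almost surely. So eventually $\mu_f>0$ on $K$. Then $f$ is a $k$-monotone probability that satisfies (3) for $\tilde p$ with no free knots. Hence $f=\hat p$ and $\hat s=S(Z_n)$.

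Partition $H$ according to the set of knots of $W(z)$ outside $K$. There are countably many classes. Each is convex by Property 1, so its boundary has Lebesgue measure zero. In the interior of a class, $S$ is constant and $M_\alpha$ is continuous. The continuous mapping theorem applies. The proof for $W^*$ is the same. $\square$

### 5.3 Proofs of the technical lemmas

For a finite set $X$ of integers, the divided difference of $\Phi$ on $X$ is
$$[X]\Phi=\sum_{x\in X}\frac{\Phi(x)}{\prod_{y\in X\setminus\{x\}}(x-y)} .$$
If $x,x'\notin Y$, then $[Y,x]\Phi-[Y,x']\Phi=(x-x')[Y,x,x']\Phi$. The first lemma is Popoviciu's refinement formula (see [5]).

**Lemma 1** *If $X=\{x_0<\dots<x_r\}$, then $[X]\Phi$ is a convex combination of the numbers $\nabla^r\Phi(i)/r!$ for $x_0+r\le i\le x_r$.*

**Lemma 2** *Let $g\in\mathcal T_K$ have finite support and satisfy (3) with some $\gamma\ge0$. Then $\sigma(W^*(z))\ge\sigma(g)$. Moreover, in the setting of Section 4, $S(z)\le kS^*(z)$ for all $z\in H$.*

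**Lemma 3** *In the setting of Section 4, let $z$ be supported in $\{0,\dots,s\}$ with $\|z\|\le1$. Let $g=W^*(z)$, or $g=W(z)$ with $z\in H$. Assume that $s_g=s+\tau$ with $\tau>4k+1$. Let $s+j_1<\dots<s+j_r$ be the knots of $g$ strictly between $s$ and $s+\tau-1$, and put $q=r+2$, $j_{q-1}=\tau-1$, $j_q=\tau$. Let $N_0\ge1$ be the number of zeros of $D$ in $\{s-k+1,\dots,s\}$. Then $N_0+q\le k$, and*
$$\mu_g(s+j_b)\le\frac{C\,j_b^{\,b-k-q}}{j_1\cdots j_{b-1}}\quad(1\le b\le q),\qquad D(s+\tau-1)\le\frac{C\,\tau^{k-4}}{j_1\cdots j_r}.$$

**Proof of Lemma 1.** The result is clear for consecutive nodes. Otherwise choose an integer $y\in(x_0,x_r)$ outside $X$ and let $X'=X\cup\{y\}$. Then
$$(x_r-x_0)[X]\Phi=(y-x_0)[X'\setminus\{x_r\}]\Phi+(x_r-y)[X'\setminus\{x_0\}]\Phi,$$
and we conclude by induction on $x_r-x_0$. $\square$

**Proof of Lemma 2.** Let $g^*=W^*(z)$. We have $\langle g^*-z,g-g^*\rangle\ge0$ and, by (2) and (3), $\langle g-z,g^*-g\rangle\ge-\gamma\,\sigma(g^*-g)$. Adding them gives
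$$\|g-g^*\|^2\le\gamma\,\sigma(g^*-g).$$
If $\gamma=0$, then $g=g^*$. In both cases the first assertion follows.

For the second, let $g=W(z)$. We may assume that $\gamma>0$ and $S>s$. Put $\delta=\sum_{i\le S^*}|g(i)-g^*(i)|$. Since $g-g^*\ge0$ beyond $S^*$, we have
$$\delta^2\le(S^*+1)\|g-g^*\|^2\le(S^*+1)\gamma\delta .$$
Therefore
$$0=\frac{D(S)}{m_S}=\gamma+\langle g^*-z,Q_S\rangle+\langle g-g^*,Q_S\rangle\ge\gamma-\delta\,Q_S(0)\ge\gamma\Big(1-\frac{k(S^*+1)}{S+k}\Big),$$
which gives $S\le kS^*$. $\square$

**Proof of Lemma 3.** Let $\Phi(u)=D(s+u)$ for $u\ge-k+1$. We have $\|g\|\le1$ and $\gamma=-\langle g-z,Q_s\rangle\le2$. Hence $|\mu_g|\le2^k$, and $\Phi(u)\le C$ for $u\le0$.

For $u\ge1$, the function $\nabla^k\Phi(u)=g(s+u)+\gamma$ is nonnegative and nonincreasing, and it is positive up to $\tau$. By Lemma 1, the divided differences of $\Phi$ of order $k$ are nonnegative, and they are positive when all nodes are at most $\tau$. Those of order $k+1$ are nonpositive.

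*Number of zeros.* If $N_0+r+1\ge k$, we can choose $k$ zeros of $\Phi$ in $[-k+1,\tau]$ that include $\tau$ but not $\tau-1$. The divided difference at these zeros and $\tau-1$ equals $\Phi(\tau-1)$ divided by a negative number, so it is not positive. This contradiction shows that $N_0+q\le k$. In particular $q\le k-1$.

*Weights of the knots.* Let $X=\{q-k,\dots,0\}\cup\{j_1,\dots,j_q\}$, which has $k+1$ elements. In the formula for $[X]\Phi$, the term of $\tau-1$ is nonpositive and the terms of the other $j_b$ vanish. Hence
$$[X]\Phi\le\frac C{j_1\cdots j_q}. \tag{15}$$
For a lower bound, let $0<x'<x$ and let $Y$ consist of $k-1$ nodes other than $0,x,x'$. Then
$$x\,[Y,0,x]\Phi-x'\,[Y,0,x']\Phi=(x-x')[Y,x,x']\Phi\ge0. \tag{16}$$

Fix $b$. If $j_b\le4k$, the claimed bound follows from $|\mu_g|\le2^k$. Otherwise let $v=\lceil j_b/2\rceil$ and $j_a'=\min(j_a,v-q+a)$. The $j'_a$ are increasing integers in $[1,v]$, and $j_a'\ge\min(j_a,j_b)/4$. Replace $j_a$ by $j_a'$ for $a=1,\dots,q$ in this order. By (16) and Lemma 1,
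$$[X]\Phi\ge\frac{g(s+v)}{k!}\prod_{a=1}^q\frac{j_a'}{j_a}\ge c\,\mu_g(s+j_b)\,j_b^{\,k-1}\prod_{a>b}\frac{j_b}{j_a},$$
where we used $g(s+v)\ge\mu_g(s+j_b)\bar Q_{j_b}(v)$. Together with (15) this gives the first bound.

*Value before the last knot.* Let $X'$ be obtained from $X$ by replacing $q-k$ with $\tau+1$. Divided differences of order $k+1$ are nonpositive, so $[X']\Phi\le[X]\Phi$.

In the formula for $[X']\Phi$, the terms of the nodes $u\le0$ are bounded in absolute value by $C/(j_1\cdots j_q)$, and the term of $\tau+1$ is nonnegative. The term of $\tau-1$ has a positive denominator, which is at most $C\tau^{k-2}$. The other terms vanish. By (15),
$$\Phi(\tau-1)\le\frac{C\,\tau^{k-2}}{j_1\cdots j_q}\le\frac{C\,\tau^{k-4}}{j_1\cdots j_r}.\qquad\square$$

## References

[1] F. Balabdaoui and A. Di Noia. Asymptotic theory for nonparametric testing of $k$-monotonicity in discrete distributions. arXiv:2407.01751, 2024.

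[2] F. Balabdaoui, C. Durot and F. Koladjo. On asymptotics of the discrete convex LSE of a p.m.f. *Bernoulli*, 23(3):1449–1480, 2017.

[3] F. Balabdaoui and G. de Fournas-Labrosse. Least squares estimation of a completely monotone pmf: from Analysis to Statistics. *Journal of Statistical Planning and Inference*, 204:55–71, 2020.

[4] F. Balabdaoui and J. A. Wellner. Estimation of a $k$-monotone density: characterizations, consistency and minimax lower bounds. *Statistica Neerlandica*, 64(1):45–70, 2010.

[5] C. de Boor. Divided differences. *Surveys in Approximation Theory*, 1:46–69, 2005.

[6] C. Durot, S. Huet, F. Koladjo and S. Robin. Least-squares estimation of a convex discrete distribution. *Computational Statistics & Data Analysis*, 67:282–298, 2013.

[7] J. Giguelay. Estimation of a discrete probability under constraint of $k$-monotony. arXiv:1608.06541, 2016. Journal version: *Electronic Journal of Statistics*, 11(1):1–49, 2017.

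[8] J. Giguelay and S. Huet. Testing $k$-monotonicity of a discrete distribution. Application to the estimation of the number of classes in a population. arXiv:1708.08676, 2017.

[9] H. K. Jankowski and J. A. Wellner. Estimation of a discrete monotone distribution. *Electronic Journal of Statistics*, 3:1567–1605, 2009.

[10] C. Lefèvre and S. Loisel. On multiply monotone distributions, continuous or discrete, with applications. *Journal of Applied Probability*, 50(3):827–847, 2013.
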